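# Rolling Ball Dynamics and the Dimension of Internal Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a unilateral framework with $K$ actions, we construct a procedure with $K(K-1)/2$ state variables whose internal regrets never exceed $\sqrt2-1$. Its state is the orientation of a rolling ball. This number of variables is optimal among procedures that have bounded speed and obey a Lipschitz differential equation while all actions are in use. With fewer variables, some play has regret at least of order $t^{1/3}$ along a sequence of times, and of order $t$ if the outcomes can move the mixed action in every direction. Corresponding results hold for discrete-time algorithms with decreasing steps.

*Key words:* replicator dynamics; internal consistency; correlated equilibrium; rolling ball; covering dimension

*MSC subject classification:* 91A26, 91A22

## 1. Presentation

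A player with $K\ge2$ actions chooses a mixed action $x_t$ in the simplex $\Delta$ and faces a measurable outcome process $U_t\in C=[-1,1]^K$. The *replicator process* is

$$\dot x^k_t=x^k_t\,[U^k_t-\langle x_t,U_t\rangle]\qquad\text{(RP)}.$$

Hofbauer, Sorin, and Viossat [10] show that its time average is a perturbed solution of the best-reply dynamics and that its external regret is bounded. It achieves this while remembering nothing but $x_t$. They also observe, using an example of Viossat [18], that (RP) does not control the *internal regrets*

$$R^{jk}_t=\int_0^t x^j_s\,(U^k_s-U^j_s)\,ds. \tag{1}$$

Viossat [19] shows that many other evolutionary dynamics likewise fail to lead to correlated equilibria.

The classical procedures that do control (1) store a regret or a weight for each of the $K(K-1)$ ordered pairs of actions, and play an invariant distribution of the resulting matrix. See Foster and Vohra [6], Hart and Mas-Colell [8], Stoltz and Lugosi [17], Blum and Mansour [2], and, in continuous time, Sorin [16]. We ask how much must be added to the state of (RP).

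*How many state variables does internal consistency require?*

For the regular procedures defined in §2, and for bounded regret, the answer is exactly

$$D=K(K-1)/2=\dim SO(K).$$

The same answer holds for regret $o(t^{1/3})$. It also holds for regret $o(t)$ if the procedure is *responsive*, as (RP) is. The upper bound comes from an explicit process on the rotation group (§3). The lower bound (§4) allows nonlinear and time-dependent dynamics and assumes no Lyapunov function. It shows that the state must record the areas swept by the cumulative outcome in every coordinate plane. Section 5 treats discrete time.

Memory has been studied from other angles. Peng and Rubinstein [14] count the bits needed for external regret. Dagan et al. [4] and Peng and Rubinstein [15] reach accuracy $\varepsilon$ for swap regret with about $1/\varepsilon$ copies of an externally consistent algorithm, so their state grows with the accuracy. Abdelraouf and Shamma [1] study external regret for replicator dynamics with auxiliary states. Jenkinson Alvarez [12] bounds the state dimension of exact ridge regression by invariance of domain. We know of no published determination of the dimension needed for internal consistency.

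We borrow three ideas from control theory: the rolling ball (Jurdjevic [13]), the generation of areas by small loops (Brockett [3]), and storage functions defined by optimizing over past inputs (Willems [20]).

## 2. Procedures and their dimension

Let $e^k$ be the $k$th unit vector, $|\cdot|$ the Euclidean norm, and $E=\{v\in\mathbb R^K;\ \sum_kv^k=0\}$.

A *procedure* consists of a set $Z\subset\Delta\times\mathbb R^h$ of states $z=(x,y)$, an initial state, and a differential inclusion

$$\dot z_t\in F(t,z_t,U_t), \tag{2}$$

where $F$ is **bounded**, with values in $E\times\mathbb R^h$. Some bound on speed is needed, since jumping to the current best reply creates no regret. A *play*, of finite or infinite duration, is an outcome process together with a solution of (2) in $Z$ from the initial state. We assume that each finite play can be continued with any outcome process. A *position* is a pair $(t,z)$ reached by some play.

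The *dimension* of the procedure is the covering dimension of $Z$. For a manifold this is the usual dimension. The mixed action is counted and the clock is not.

Write $R_t=\max_{j,k}R^{jk}_t\ge0$. The procedure is *internally consistent* if $R_t=o(t)$ on every infinite play.

The procedure is **regular** if, for every compact $\Gamma\subset\operatorname{int}\Delta$, the restriction of $F$ to $\{x\in\Gamma\}$ is single-valued, continuous in $U$, and Lipschitz in $(t,z)$ uniformly in $U$. Discontinuities on the boundary of $\Delta$ are allowed. Let $F^x$ be the $x$-component of $F$.

A regular procedure is **responsive** if, for every such $\Gamma$, there is $\kappa>0$ with

$$\max_{U\in C}|\langle w,F^x(t,z,U)\rangle|\ge\kappa$$

for all unit vectors $w\in E$ and all positions with $x\in\Gamma$.

The replicator process is regular and responsive (take $U=w$), and has dimension $K-1$.

## 3. The rolling ball process

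### 3.1. Definition

Let $\nu=K^{-1/2}(1,\dots,1)$. For $v\in\mathbb R^K$ define the skew matrix $\Omega(v)=v\nu^\top-\nu v^\top$. It sends $\nu$ to the orthogonal projection of $v$ on $E$, and

$$\Omega(v)w=-\langle v,w\rangle\,\nu\qquad(w\in E). \tag{3}$$

The state is a rotation $Y\in SO(K)$, with $Y_0=I$. Put $q=Y\nu$ and note that $\|q\|_1\ge1$. The *rolling ball process* is

$$x^k=\frac{|q^k|}{\|q\|_1},\qquad \dot Y=Y\,\Omega(v),\qquad v^k=\frac{\sigma^k(U^k-1)}{\|q\|_1}\qquad\text{(RB)},$$

where $\sigma^k$ is the sign of $q^k$ if $q^k\ne0$, and any number in $[-1,1]$ otherwise.

The equation for $Y$ describes a ball rolling on the hyperplane $E$ without slipping or twisting. The vector $q$ is the point of contact in the frame of the ball. While $q$ is positive, the ball rolls in the direction of the outcome vector, projected on $E$.

### 3.2. Properties

**Proposition 3.1.** *(RB) is a regular and responsive procedure of dimension $D$.*

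*Proof.* On matrices with $Y\nu\neq0$, the right-hand side is measurable in time and upper semicontinuous in $Y$, with compact convex values. Local solutions therefore exist (Filippov [5]). Since $\Omega(v)$ is skew, $YY^\top$ is constant, so solutions stay in $SO(K)$ and are global.

The mixed action is a Lipschitz function of $Y$. Take its graph as $Z$. This set is homeomorphic to $SO(K)$, and the speed of $(x,Y)$ is bounded. When $x$ is interior, no $q^k$ vanishes and the vector field is smooth. Compactness gives regularity.

For interior $x$, the velocity $\dot x$ is affine in $U$. Its linear part is the composition of three maps: an invertible diagonal map, the map $v\mapsto Y\Omega(v)\nu$ onto $q^\perp$, and the differential of $q\mapsto x$, which is an isomorphism from $q^\perp$ to $E$. It is thus onto $E$, and compactness gives responsiveness. □

**Proposition 3.2.** *Every play of (RB) satisfies $R_t\le\sqrt2-1$ for all $t$.*

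*Proof.* For $j\ne k$ let $V^{jk}(Y)=\langle e^j,Y(e^j-e^k)\rangle$. Then $|V^{jk}|\le\sqrt2$ and $V^{jk}(I)=1$. By (3),

$$\dot V^{jk}=q^j(v^k-v^j).$$

We have $q^jv^j=x^j(U^j-1)$. Since $q^j\sigma^k\le|q^j|$ and $U^k-1\le0$, we also have $q^jv^k\ge x^j(U^k-1)$. Hence

$$\dot V^{jk}\ge x^j(U^k-U^j), \tag{4}$$

and integration gives the result. □

**Remark.** The multivalued sign can be avoided. Fix $\delta>0$ and take $\sigma^k=q^k/\sqrt{(q^k)^2+\delta^2e^{-2t}}$. The equation for $Y$ is then locally Lipschitz, so its solutions are unique, and Proposition 3.1 still holds. Since $q^j\sigma^j\ge|q^j|-\delta e^{-t}$, inequality (4) holds up to an error $2\delta e^{-t}$. Thus $R_t\le\sqrt2-1+2\delta$.

## 4. The lower bound

### 4.1. Statement

**Proposition 4.1.** *Consider a regular procedure of dimension less than $D$.*

(i) *Some play satisfies $\limsup_{t\to\infty}R_t/t^{1/3}>0$.*

(ii) *If the procedure is responsive, some play satisfies $\limsup_{t\to\infty}R_t/t>0$.*

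We use one fact from topology.

**Lemma 4.2.** *A continuous map from $[0,1]^d$ to a metric space of covering dimension less than $d$ takes the same value at two points on opposite faces.*

*Proof.* Otherwise the images of each pair of opposite faces are at positive distance. The image of the cube has arbitrarily fine finite closed covers in which no $d+1$ sets meet. Pulling one back gives a finite closed cover of the cube in which no set meets two opposite faces and no $d+1$ sets meet. Lebesgue's covering theorem states that no such cover exists (Hurewicz and Wallman [11, Chapter IV]). □

From now on, $R$ without a time index is the vector $(R^{jk})_{j\ne k}$ of regrets accumulated along a given piece of play. The main step is the following.

**Lemma 4.3.** *For a regular procedure of dimension less than $D$, there are constants $L,\varepsilon_0>0$ and a compact $\Gamma\subset\operatorname{int}\Delta$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $B\ge1$. Suppose that, from some position $p_0$, every continuation of every duration $s$ satisfies*

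$$R^{jk}\le B+\varepsilon s\qquad(j\ne k). \tag{5}$$

*Then:*

(a) $B\sqrt\varepsilon\ge1/L$;

(b) *there are a position $p$ with mixed action in $\Gamma$ and a unit vector $w\in E$ such that $|\langle w,F^x(p,U)\rangle|\le L\sqrt\varepsilon$ for all $U\in C$.*

The proof occupies §§4.2–4.4. Put $\tau=\sqrt\varepsilon$. The positive constants $c$ and the constants in $O(\cdot)$ depend only on the procedure. In particular they do not depend on $B$, $\varepsilon$, or $p_0$. We take $\varepsilon_0$ small enough throughout.

### 4.2. An extremal position

For weights $Q=(Q^{jk})_{j\neq k}$ in $[1,3]$, define the linear map

$$A_Qx=\sum_{j\ne k}Q^{jk}x^j(e^k-e^j),\qquad\text{so that}\qquad \langle Q,R\rangle=\int\langle A_Qx_s,U_s\rangle\,ds.$$

This is the transposed generator of an irreducible Markov chain. Its kernel is spanned by a point $\pi(Q)\in\operatorname{int}\Delta$, and it restricts to an automorphism of $E$. By compactness, the inverses of these automorphisms are uniformly bounded. Let $\Gamma\subset\operatorname{int}\Delta$ be a compact neighborhood of the set of all $\pi(Q)$.

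For a position $p$ reachable from $p_0$ in time $s$, let $M^{jk}(p)$ be the supremum of $R^{jk}-\varepsilon s$ over the continuations from $p_0$ to $p$. Then $M(p_0)=0$ and $M^{jk}\le B$.

Define the *slack* of a piece of play from $p$ to $p'$, of duration $s$, by

$$\Lambda^{jk}=M^{jk}(p')-M^{jk}(p)-R^{jk}+\varepsilon s. \tag{6}$$

The slack is nonnegative, since pieces of play can be concatenated. It is also additive under concatenation.

Let

$$\varphi(m)=2m+\sqrt{B^2+m^2},\qquad \Phi(M)=\sum_{j\ne k}\varphi(M^{jk}).$$

Then $1<\varphi'<3$, and $\Phi\circ M$ is bounded above. Fix a position $p$ at which $\Phi\circ M$ is at least $\Phi(0)$ and within $\tau^3$ of its supremum. Put $Q=\nabla\Phi(M(p))$ and $A=A_Q$.

We have $\varphi(0)=B$, $\varphi(m)\le4B$ for $m\le B$, and $\varphi(m)\le B+m$ for $m\le0$. Thus $\Phi(M(p))\ge\Phi(0)$ implies $M^{jk}(p)\ge-3K^2B$. Consequently $\varphi''\ge c/B$ within distance 1 of each $M^{jk}(p)$.

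Consider any continuation from $p$ to a position $p'$, of duration $s\le4D\tau$. By (6) and the bounds on $\varphi'$,

$$\Phi(M(p'))\ge\Phi(M(p)+R)+\|\Lambda\|_1-3K^2\varepsilon s.$$

Taylor's formula and the choice of $p$ now give

$$\langle Q,R\rangle+\frac cB|R|^2+\|\Lambda\|_1\le O(\tau^3). \tag{7}$$

### 4.3. Short words

A *word* is a sequence $W=(U_1,\dots,U_r)$ of at most $4D$ points of $C$, called letters. It is played from $p$ by holding each letter for time $\tau$. Let $S=\sum_iU_i$, and call $W$ *closed* if $S=0$.

Let $x$ be the mixed action at $p$, and put $a=Ax$. If $a\neq0$, the one-letter word $a/|a|$ gives $\langle Q,R\rangle=\tau|a|+O(\tau^2)$, because speeds are bounded. By (7), $a=O(\tau)$. Since $a=A(x-\pi(Q))$, we get $x-\pi(Q)=O(\tau)$.

Every word therefore keeps the mixed action in $\Gamma$. By Gronwall's lemma, its final state is unique and depends continuously on its letters.

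Put $g(U)=F^x(p,U)$ and $\gamma(U)=Ag(U)\in E$. While a letter $U_i$ is played, regularity gives $\dot x_s=g(U_i)+O(\tau)$. The matrix $X=\int x_sU_s^\top ds$ thus satisfies

$$X=\tau\,xS^\top+\tau^2\sum_i\Big(\sum_{l<i}g(U_l)+\tfrac12g(U_i)\Big)U_i^\top+O(\tau^3). \tag{8}$$

Since $\langle Q,R\rangle=\operatorname{tr}(AX)$, it follows that

$$\langle Q,R\rangle=\tau\langle a,S\rangle+\tau^2J(W)+O(\tau^3), \tag{9}$$

where

$$J(W)=\sum_{l<i}\langle\gamma(U_l),U_i\rangle+\tfrac12\sum_i\langle\gamma(U_i),U_i\rangle.$$

We draw three consequences.

*Closed words have almost no slack.* If $W$ is closed, (7) and (9) give $J(W)\le O(\tau)$. The reversed word $\check W$ is also closed, and

$$J(W)+J(\check W)=\Big\langle\sum_l\gamma(U_l),S\Big\rangle=0.$$

Hence $J(W)=O(\tau)$. Using (7) again,

$$\Lambda=O(\tau^3). \tag{10}$$

Since slack is additive and nonnegative, (10) also holds for every initial segment of a closed word.

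*The response is almost linear and symmetric.* Compare the closed words $(U,U',-U,-U')$ and $(U',U,-U,-U')$. The difference of their values of $J$ gives

$$\langle\gamma(U),U'\rangle-\langle\gamma(U'),U\rangle=O(\tau)\qquad(U,U'\in C). \tag{11}$$

Let $n=K-1$ and let $u_1,\dots,u_n$ be an orthonormal basis of $E$. Define the linear map $PU=-\sum_i\langle\gamma(u_i),U\rangle u_i$. Taking $U'=u_i$ in (11), we obtain

$$\gamma(U)=-PU+O(\tau)\qquad(U\in C). \tag{12}$$

*The response is bounded below.* Let $v\in E$ be a unit vector. The one-letter words $\pm v$ have regrets $R^{jk}=\pm\tau x^j(v^k-v^j)+O(\tau^2)$, so $|R|\ge c\tau$ for both. Add the two corresponding inequalities (7), using (9) and (12). The terms in $a$ cancel, leaving

$$\frac cB\le\langle Pv,v\rangle+O(\tau). \tag{13}$$

### 4.4. Areas

Since $D=\binom n2+n$, we can write a point of $[0,1]^D$ as $\theta=((\alpha_{il})_{i<l},(\beta_i)_i)$. Let $W_\theta$ consist of the closed blocks

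$$(\alpha_{il}u_i,\ u_l,\ -\alpha_{il}u_i,\ -u_l),\qquad i<l,$$

in a fixed order, followed by the letter $b=\frac1n\sum_i\beta_iu_i$. Appending $-b$ gives a closed word, so (10) applies to $W_\theta$.

All these words have the same duration. By Lemma 4.2, there are $\theta,\theta'$ on opposite faces whose words end at the same position. Use primes for the quantities attached to $\theta'$. By (6) and (10),

$$R-R'=\Lambda'-\Lambda=O(\tau^3).$$

All letters lie in $E$, so each row of $X$ sums to zero. Together with $R^{jk}=X^{jk}-X^{jj}$, this expresses $X$ as a fixed linear function of $R$. Hence

$$X-X'=O(\tau^3). \tag{14}$$

The sum of the rows of $X$ is $\tau b^\top$. Thus $b-b'=O(\tau^2)$, and the opposite faces cannot correspond to a coordinate $\beta_i$. So $|\alpha_{il}-\alpha'_{il}|=1$ for some $i<l$. (If $K=2$ there is no such pair, and (5) is impossible.)

Multiply (8) by $A$ and use (12). The block with indices $i<l$ contributes $-\tau^2\alpha_{il}P(u_iu_l^\top-u_lu_i^\top)$. Therefore

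$$AX=\tau\,ab^\top-\tau^2P\big(H+\tfrac12bb^\top\big)+O(\tau^3),\qquad H=\sum_{i<l}\alpha_{il}(u_iu_l^\top-u_lu_i^\top).$$

With (14) and $b-b'=O(\tau^2)$, this gives

$$P(H-H')=O(\tau).$$

For the pair $i<l$ found above, $(H-H')u_l$ lies in $E$ and has norm at least 1. Normalizing it gives a unit vector $v\in E$ with $Pv=O(\tau)$. Then (13) proves (a).

By (11) and (12), we also have $\langle\gamma(U),v\rangle=O(\tau)$ for all $U\in C$. This reads $\langle g(U),A^*v\rangle=O(\tau)$, where $A^*$ is the adjoint of $A|_E$. Since $|A^*v|\ge c$, normalizing $A^*v$ proves (b). □

### 4.5. Proof of Proposition 4.1

Let $\rho(t)=t^{1/3}$ in case (i) and $\rho(t)=t$ in case (ii). Suppose that every infinite play has $R_t=o(\rho(t))$, and fix $\lambda>0$.

There is a finite play, of some duration $t_0$, all of whose continuations satisfy $R_t\le\lambda\rho(t)$ for $t\ge t_0$. Otherwise, successive extensions would produce one play violating this bound at times tending to infinity. Let $p_0$ be the final position of this finite play. Since $|R^{jk}_{t_0}|\le2t_0$, every continuation of duration $s$ satisfies

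$$R^{jk}\le\lambda\rho(t_0)+\lambda\rho(s)+2t_0. \tag{15}$$

(i) For every $\varepsilon>0$ we have $\lambda s^{1/3}\le\varepsilon s+\lambda^{3/2}\varepsilon^{-1/2}$. So (5) holds with

$$B=\lambda^{3/2}\varepsilon^{-1/2}+\lambda t_0^{1/3}+2t_0+1.$$

Letting $\varepsilon\to0$ in Lemma 4.3(a) gives $\lambda^{3/2}\ge1/L$. This is false for small $\lambda$.

(ii) Condition (5) holds with $\varepsilon=\lambda$ and some $B$. For small $\lambda$, Lemma 4.3(b) contradicts responsiveness. □

## 5. Discrete time

### 5.1. Definition

An *algorithm* has states $z_m=(x_m,y_m)\in Z$ and transitions $z_{m+1}=f_m(z_m,U_m)$, for $m\ge1$. Write

$$\mathcal R^{jk}_N=\sum_{m\le N}x_m^j(U_m^k-U_m^j),\qquad \mathcal R_N=\max_{j,k}\mathcal R^{jk}_N.$$

Let $\eta_m$ decrease to 0, with $\sum_m\eta_m=\infty$. The algorithm is *regular with steps $\eta_m$* if the following hold.

- Uniformly in $(z,U)$, $f_m(z,U)-z=O(\eta_m)$.
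- Over each compact $\Gamma\subset\operatorname{int}\Delta$, the maps $f_m$ are continuous and, uniformly, $f_m(z,U)=z+\eta_mF(z,U)+O(\eta_m^2)$, where $F$ is regular in the sense of §2.

It is *responsive* if $F$ is.

### 5.2. The discrete rolling ball

With $v$ as in (RB), taking $\sigma^k=0$ when $q^k=0$, define

$$Y_{m+1}=Y_m\exp\big(\eta_m\Omega(v_m)\big),\qquad Y_1=I,\qquad \eta_m=(2Km)^{-1/2}.$$

The exponential is a rotation in a single plane, so a stage takes $O(K^2)$ operations and solves no linear system. Greenwald, Li, and Schudy [7] reach the same cost by power iteration on a matrix of regrets.

**Proposition 5.1.** *This algorithm is regular and responsive, has dimension $D$, and satisfies $\mathcal R_N\le8\sqrt{KN}$.*

*Proof.* The first claims follow as in Proposition 3.1. Since $\Omega=\Omega(v_m)$ is skew, with operator norm at most $2\sqrt K$, we have $\|e^{\eta\Omega}-I-\eta\Omega\|\le2K\eta^2$. The computation leading to (4) gives

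$$x^j_m(U^k_m-U^j_m)\le\frac{V^{jk}(Y_{m+1})-V^{jk}(Y_m)}{\eta_m}+2\sqrt2K\eta_m.$$

Summing by parts and using $|V^{jk}|\le\sqrt2$,

$$\mathcal R^{jk}_N\le\frac{2\sqrt2}{\eta_N}+2\sqrt2K\sum_{m\le N}\eta_m\le8\sqrt{KN}.\qquad\square$$

### 5.3. Lower bound

**Proposition 5.2.** *Consider a regular algorithm of dimension less than $D$.*

(i) *If its steps are proportional to $m^{-1/2}$, some outcome sequence gives $\limsup\mathcal R_N/N^{2/3}>0$.*

(ii) *If it is responsive, some outcome sequence gives $\limsup\mathcal R_N/N>0$.*

*Proof.* Give stage $m$ the duration $\eta_m$. Let $t_N=\sum_{m\le N}\eta_m$, and let $R^{jk}_{t_N}$ be the regret with stage $m$ weighted by $\eta_m$. Summation by parts gives

$$R^{jk}_{t_N}=\eta_N\mathcal R^{jk}_N+\sum_{m<N}(\eta_m-\eta_{m+1})\mathcal R^{jk}_m.$$

Hence $\mathcal R_N=o(N)$ implies $R_{t_N}=o(t_N)$. For steps proportional to $m^{-1/2}$, the bound $\mathcal R_N=o(N^{2/3})$ implies $R_{t_N}=o(N^{1/6})=o(t_N^{1/3})$.

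Lemma 4.3 holds for these weighted regrets, provided that all steps after $p_0$ are at most $\tau^3$. To see this, hold each letter for the least number of stages whose total duration is at least $\tau$. This duration is $\tau+O(\tau^3)$. Words of equal length end at the same stage, and their final states depend continuously on their letters. Expansion (8) remains valid, since discretization adds an error $O(\tau^3)$. The sum of the rows of $X$ becomes $\tau b^\top+O(\tau^3)$, which still gives $b-b'=O(\tau^2)$. The rest of §§4.2–4.4 is unchanged.

Now follow §4.5. Before applying the lemma, extend the finite play by zero outcomes until the steps are at most $\varepsilon^{3/2}$, say at time $t_1$. This leaves the regrets unchanged. From the new position, (15) holds with $\lambda\rho(t_1)$ in place of $\lambda\rho(t_0)$. This proves (ii) as before.

In case (i), $t_1=O(\varepsilon^{-3/2})$ as $\varepsilon\to0$. The resulting value of $B$ satisfies $\limsup_{\varepsilon\to0}B\sqrt\varepsilon\le\lambda^{3/2}+O(\lambda)$. For small $\lambda$ this contradicts Lemma 4.3(a). □

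## 6. Consequences for games

Consider a finite game with payoff functions $G^i$ taking values in $[-1,1]$. Let each player $i$ follow (RB) against the outcomes $U^{k}_t=G^i(k,x_t^{-i})$. The joint inclusion has global solutions, as in Proposition 3.1. Define the empirical correlated distribution

$$\mu_t=\frac1t\int_0^t\bigotimes_ix^i_s\,ds.$$

**Proposition 6.1.** *Along every solution, $\mu_t$ satisfies each correlated equilibrium inequality up to $(\sqrt2-1)/t$. Its distance to the set of correlated equilibria is $O(1/t)$.*

*Proof.* Under $\mu_t$, the gain of player $i$ from replacing $j$ by $k$ is her regret $R^{jk}_t$ divided by $t$. Apply Proposition 3.2. The distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities (Hoffman [9]), which gives the second claim. □

In particular, if the correlated equilibrium is unique, the time averages converge to its marginals at rate $1/t$. By [18], the replicator dynamics may instead eliminate every strategy used in that equilibrium.

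Conversely, Proposition 4.1(ii) shows that the failure of internal consistency noted in [10] survives any regular, responsive modification of (RP) with fewer than $\binom{K-1}{2}$ additional variables. With three actions, one additional angle is enough.

## 7. Comments

We can now compare three regular procedures.

(I) The replicator process has dimension $K-1$ and bounded external regret.

(II) The exponential weight procedure on pairs plays the invariant distribution of the rates $\exp R^{jk}_t$. It stores $K(K-1)$ regrets, and these are bounded above because $\sum_{j\ne k}\exp R_t^{jk}$ is constant. It is regular: by the Markov chain tree theorem, $x$ is a linear image of the logit map evaluated at a linear function of the regrets.

(III) The rolling ball has dimension $K(K-1)/2$ and bounded internal regret.

Section 4.4 explains the factor two between (II) and (III). To second order, the regrets depend on a short outcome path through its endpoint and its antisymmetric matrix of areas. The symmetric part of the iterated integral is already determined by the endpoint. The ball records the endpoint through its point of contact, and the areas through its twist around that point.

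Our lower bounds concern the unilateral framework, where the outcomes are arbitrary. They do not assert that the same dimension is needed in self-play. We also do not claim that the exponents $1/3$ and $2/3$ are optimal. It remains open whether a nonresponsive procedure of dimension less than $D$, with an everywhere continuous vector field, can be internally consistent at a slower rate.
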